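# Adaptive Location–Scale Regression with Asymmetric Errors and a Merely Measurable Scale Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the mean can be estimated in the model $Y=m(X)+\sigma(X)\varepsilon$ when the error density is unknown and possibly asymmetric, and $\sigma$ satisfies moment conditions but has no smoothness. For two regression errors $e$ and $e'$, the variable $e|e'|-|e|e'$ is exactly symmetric whatever their scales. From this fact we construct estimators for a Hölder mean and for a linear mean. If $\varepsilon$ is independent of $X$ and has finite Fisher information and more than two moments, their asymptotic variances are governed by one number $J$, the squared norm of the projection of the location score on an explicit family of power functions.

If, in addition, the density is positive at zero and its two half-line Mellin transforms have no common zero in a certain strip, no regular estimator has a smaller variance outside a meagre set of scale functions. In the nonparametric problem this holds even when the density is known. For symmetric errors, $J$ is the Fisher information. For every asymmetric Laplace law, it lies strictly between the least squares value and the information of the joint mean–variance likelihood.

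**JEL classifications:** C13, C14

**Key Words:** Adaptive Estimation, Asymmetric Errors, Efficiency Bound, Heteroskedasticity of Unknown Form, Local Polynomial Estimation, Tauberian Theorem.

## 1 Introduction

This paper concerns the location–scale regression model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the pairs $(X_i,\varepsilon_i)$ are IID, and $\varepsilon_i$ is independent of $X_i\in\mathbb R^d$, with mean zero, variance one and unknown density $f$. The object of interest is $m$, which is either smooth or linear. The scale function $\sigma$ is a nuisance on which we place only moment conditions.

Two classical results suggest that smoothness of $\sigma$ should not be needed. Robinson (1987) attains the generalized least squares (GLS) variance without it. Under symmetry, odd functions of the error are unbiased at every scale, so the shape of the error law can be exploited as well; see Newey (1988).

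For asymmetric errors, efficiency theory has relied on smoothness. Linton and Xiao (2007) take $\sigma$ constant. Jin, Su and Xiao (2014) estimate $m$ and $\sigma$ jointly and match the infeasible local likelihood estimator, assuming that $\sigma$ is as smooth as $m$; see Schick (1997) for parametric $m$. Young, Shah and Samworth (2026) dispense with independence, but assume that the data distribution varies smoothly. The higher-order orthogonal scores of Bonhomme, Jochmans and Weidner (2026) tolerate slow nuisance estimates, but require a polynomial rate and a specified likelihood. The obstacle is that the score of an asymmetric law is generally biased at the wrong scale, while a measurable $\sigma$ cannot be estimated at any guaranteed rate.

We obtain three results, all for errors with finite Fisher information and more than two moments.

First, we construct estimating functions that are unbiased at every scale and require no knowledge of $f$. They give a local polynomial estimator with the bias of least squares and $1/J$ times its variance, where $J\ge1$ depends only on $f$. In the linear model they give the information $J\operatorname{Var}(Z)+EZ\,EZ^\top$, where $Z=X/\sigma(X)$. GLS corresponds to $J=1$.

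Second, these variances are the best attainable if $f(0)>0$ and the Mellin transforms of the two halves of $f$ have no common zero in a strip. Any regular estimator can improve on them only on a meagre set of scale functions. This is a statement about fixed $\sigma$, and it does not ask the competitor to converge uniformly in $\sigma$. For analytic densities with Student-type tails, under a similar Mellin condition, it also holds within the continuous scale functions.

Third, $J$ can differ from both familiar benchmarks. It equals the Fisher information under symmetry. For every asymmetric Laplace law it is strictly above the least squares value and strictly below the information in Jin, Su and Xiao (2014). For such errors least squares can be improved without smoothness of $\sigma$, but no regular estimator attains the usual likelihood bound at all scale functions.

Several ingredients have precedents. Honoré and Powell (1994) symmetrize IID errors by pairwise differences; we use a multiplicative pairing that is unaffected by unequal scales. Our power functions are the first-order conditions of $L_p$-quantiles (Newey and Powell, 1987; Chen, 1996). Amari and Kawanabe (1997) study projections of a score on estimating functions that are valid for all nuisance values. Rough random nuisance functions appear in the lower bounds of Ritov and Bickel (1990) and Robins and Ritov (1997). We borrow the slowly growing list of moments from Newey (1988), and the wider auxiliary window from Young, Shah and Samworth (2026). The main new step is to show, through the Tauberian theorem of Nyman (1950) and Korenblum (1958), that the pairwise moments exhaust the usable information.

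Section 2 defines $J$ and the estimators. Section 3 gives their limit distributions and the lower bounds. Section 4 compares $J$ with the usual benchmarks, and Section 5 concludes. The proofs are in the appendix.

We write $F$ for the law of $\varepsilon$, $e=\sigma(X)\varepsilon$ for the regression error, $y^{\pm}=\max(\pm y,0)$, and $\Phi$ for the standard normal distribution function. A set is *meagre* if it is a countable union of nowhere dense sets. In a complete metric space, the complement of a meagre set is dense.

## 2 The Model and Estimators

Section 2.1 introduces the efficiency standard, which depends on $f$. Section 2.2 gives estimators that do not use $f$.

### 2.1 The Efficiency Standard

We maintain A1 and A2, together with either A3 or A4.

**A1.** In (1.1), $E|\varepsilon|^{2q}<\infty$ for some $q\in(1,2]$. The density $f$ is absolutely continuous, and $\ell=-f'/f$ satisfies $I=E\ell^2(\varepsilon)<\infty$.

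**A2.** $\sigma$ belongs to the set $\mathcal S$ of positive measurable functions with $E\sigma^{2q}(X)+E\sigma^{-2}(X)<\infty$.

**A3 (nonparametric mean).** $X$ has a continuous positive density $f_X$ on $[0,1]^d$, and $x_0$ is an interior point. The function $m$ lies in a Hölder ball $\mathcal H$ with known exponent $s>0$. The bandwidth satisfies $h\asymp n^{-1/(2s+d)}$. The kernel $K$ is continuous, nonnegative, supported in $[-1,1]^d$ and positive at zero.

**A4 (linear mean).** $m(x)=x^\top\beta$. The law of $X$ has bounded support and no atoms, and $\Sigma=EXX^\top$ is nonsingular.

Under A3, let $B_t=\{x:|x-x_0|_\infty\le t\}$ and $E_t=E(\,\cdot\mid X\in B_t)$. Let $\mathcal S(x_0)$ consist of those $\sigma\in\mathcal S$ for which some $\sigma_0\in(0,\infty)$ satisfies

$$E_t|\sigma-\sigma_0|^{2q}+E_t(\sigma^{-1}-\sigma_0^{-1})^2\to0\qquad(t\to0).$$

By Lebesgue's differentiation theorem, each $\sigma\in\mathcal S$ belongs to $\mathcal S(x_0)$ for almost every $x_0$, with $\sigma_0=\sigma(x_0)$.

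Define the pairing

$$y\diamond y'=\tfrac12\big(y|y'|-|y|y'\big)=y^+y'^--y^-y'^+ .$$

It is antisymmetric, and $(cy)\diamond(c'y')=cc'(y\diamond y')$ for $c,c'>0$. Two IID errors are exchangeable, so

$$(c\varepsilon)\diamond(c'\varepsilon')\ \text{ is symmetric about zero for all }c,c'>0. \tag{2.1}$$

Let $\mathcal G$ be the space of odd $C^\infty$ functions with compact support in $\mathbb R\setminus\{0\}$, and put $\psi_g(y)=Eg(y\diamond\varepsilon)$. By (2.1), $E\psi_g(c\varepsilon)=0$ for every $c>0$. Let $\mathcal U$ be the closure of $\{\psi_g:g\in\mathcal G\}$ in $L_2(F)$, and define

$$\psi_*=\text{the orthogonal projection of }\ell\text{ on }\mathcal U,\qquad J=E\psi_*^2(\varepsilon). \tag{2.2}$$

A1 implies that $f$ is bounded. Hence the Mellin transforms

$$M_\pm(z)=E\big[|\varepsilon|^z1\{\pm\varepsilon>0\}\big]$$

are holomorphic for $-1<\operatorname{Re}z<2q$. They give an explicit description of $\mathcal U$.

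**Proposition 2.1.** *Under A1, $\mathcal U$ is the closed linear span of*

$$\pi_z(y)=|y|^z\big[M_-(z)1\{y>0\}-M_+(z)1\{y<0\}\big],\qquad 0\le z\le1 .$$

The function $\pi_1$ is proportional to $y$, and $\pi_0$ is the score of a quantile regression. Thus $1/J$ is the variance obtained by optimally combining all $L_p$-quantile equations, $1\le p\le2$, with each level chosen so that its solution is the mean.

### 2.2 The Adaptive Estimators

For $g\in\mathcal G$, put $L_g=1+\sup_t\{|g(t)|+|g'(t)|+(1+|t|)|g''(t)|\}$. Fix a sequence $g_1=0,g_2,\dots$ that is dense in $\mathcal G$ for the supremum norm, and let

$$\mathcal G_n=\{g_k:k\le\log n,\ L_{g_k}\le\log n\}.$$

Undefined averages and inverses are set to zero.

**The nonparametric mean.** All fitted polynomials have degree $\lceil s\rceil-1$. Set aside three subsamples of size $n_1=\lfloor n/\log n\rfloor$. Let $h_1=\sqrt h$ and $h_2=h(\log n)^{-3/s}$.

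1. Divide $B_{h_1}$ into congruent cubes with side of order $h_2$. On each cube, fit a polynomial to the first subsample by least squares. Call the result $\check m$.

2. For $g\in\mathcal G_n$, let $\hat\psi_g(y)$ be the average of $g\big(y\diamond(Y_j-\check m(X_j))\big)$ over the observations of the second subsample with $X_j\in B_{h_1}$.

3. Take the observations of the third subsample with $X_i\in B_h$, and let $\bar e_i$ be their responses minus their average response. Let $\hat\Gamma_g$ be the average of $\hat\psi_g'(\bar e_i)$. Choose $\hat g\in\mathcal G_n$ to minimize the average of $\{\hat\psi_g(\bar e_i)+(1-\hat\Gamma_g)\bar e_i\}^2$.

4. On the remaining sample, compute the local least squares polynomial $\tilde P$ at $x_0$, with kernel $K$ and bandwidth $h$. Write $\tilde P(x_0)=\sum_iW_iY_i$, and set

$$\hat m(x_0)=\tilde P(x_0)+\sum_iW_i\,\hat\psi_{\hat g}\big(Y_i-\tilde P(X_i)\big). \tag{2.3}$$

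**The linear mean.** Consider quadruples $D=(g,\tau,w,a)$. Here $g$ is one of the $g_k$, and $\tau:\mathbb R^d\to(0,\infty)$ and $w,a:\mathbb R^d\to\mathbb R^d$ take rational values. These three functions are constant on each of finitely many dyadic cubes and on the complement of their union. Put

$$L_D=L_g(1+\sup|w|+\sup|a|)(1+\sup\tau^{-4}).$$

Enumerate the quadruples, and let $\mathcal D_n=\{D_k:k\le\log n,\ L_{D_k}\le\log n\}$. For a sample of size $N$, with $e_i(b)=Y_i-X_i^\top b$, define

$$k_D(x,y;x',y')=\{w(x)-w(x')\}\,g\Big(\frac{y\diamond y'}{\tau(x)\tau(x')}\Big),$$

$$U_D(b)=\frac1{N(N-1)}\sum_{i<j}k_D\big(X_i,e_i(b);X_j,e_j(b)\big)+\frac1N\sum_ia(X_i)e_i(b).$$

By (2.1), $EU_D(\beta)=0$ however poorly $\tau$ approximates $\sigma$. In each step below, $\tilde\beta$, $\tilde e_i$ and $\hat\Sigma$ denote the least squares estimator, residuals and sample second moment matrix for the subsample in use.

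1. On the first $N=\lceil\sqrt n\rceil$ observations, choose $\hat D\in\mathcal D_n$ to minimize $\sum_i|\hat\chi_{D,i}|^2$, where

$$\hat\chi_{D,i}=\frac1{N-1}\sum_{j\ne i}k_D(X_i,\tilde e_i;X_j,\tilde e_j)+a(X_i)\tilde e_i+\Big\{I_d+\frac{\partial U_D(\tilde\beta)}{\partial b^\top}\Big\}\hat\Sigma^{-1}X_i\tilde e_i .$$

2. On the remaining observations, set $\hat\beta=\tilde\beta+U_{\hat D}(\tilde\beta)$.

## 3 The Main Results

We first give the limit distributions of the two estimators, and then the lower bounds.

### 3.1 The Local Polynomial Estimator

Let $K^*$ be the equivalent kernel of the local polynomial fit. Put

$$\delta_n=(nh^d)^{-1/2},\qquad \theta_n(m)=\int K^*(t)\,m(x_0+ht)\,dt,\qquad V(\sigma)=\frac{\sigma_0^2\int K^{*2}}{J\,f_X(x_0)} .$$

Thus $\theta_n(m)-m(x_0)$ is the usual smoothing bias.

**Theorem 3.1.** *Suppose that A1–A3 hold and $\sigma\in\mathcal S(x_0)$. Along every sequence $m=m_n\in\mathcal H$,*

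$$\hat m(x_0)=\sum_iW_i\Big\{m(X_i)+\frac{\sigma_0}{J}\psi_*(\varepsilon_i)\Big\}+o_p(\delta_n),$$

*and $\delta_n^{-1}\{\hat m(x_0)-\theta_n(m)\}\xrightarrow{d}N(0,V(\sigma))$.*

### 3.2 The Linear Regression Estimator

Let $Z=X/\sigma(X)$ and $\mu=EZ$. Define

$$\Psi=(Z-\mu)\psi_*(\varepsilon)+\mu\varepsilon,\qquad \mathcal I(\sigma)=E\Psi\Psi^\top=J\operatorname{Var}(Z)+\mu\mu^\top .$$

A *local alternative* replaces $\beta$ by $\beta_n=\beta+\gamma/\sqrt n$ and $f$ by $(1+\phi/\sqrt n)f$, while leaving $\sigma$ fixed. Here $\gamma\in\mathbb R^d$, and $\phi$ is bounded with $E\phi(\varepsilon)=E\varepsilon\phi(\varepsilon)=0$. The unit variance of $\varepsilon$ is only a normalization and is not imposed along the alternative.

**Theorem 3.2.** *Under A1, A2 and A4,*

$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I(\sigma)^{-1}\Psi_i+o_p(1).$$

*Under every local alternative, $\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,\mathcal I(\sigma)^{-1})$.*

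### 3.3 The Lower Bounds

We now add one of the following assumptions.

**A5.** $f(0)>0$, and $M_+$ and $M_-$ have no common zero in the strip $-\frac12\le\operatorname{Re}z\le q$.

**A6.** For some $\nu>2$, $f(y)\asymp(1+|y|)^{-\nu-1}$ on $\mathbb R$. The density extends holomorphically to sectors around the two half-axes, with the same upper bound there. The functions $M_+$ and $M_-$ have no common zero in $-\frac12\le\operatorname{Re}z\le\nu/2$.

Give $\mathcal S$ the metric

$$\big(E|\sigma-\sigma'|^{2q}\big)^{1/(2q)}+\big(E|\sigma^{-1}-\sigma'^{-1}|^2\big)^{1/2}.$$

Give $\mathcal S(x_0)$ the same metric with each $E$ replaced by $\sup_{0<t\le1}E_t$. Let $\mathcal C$ be the space of positive continuous functions on the support of $X$, with metric $\sup|\log\sigma-\log\sigma'|$. All three spaces are complete.

Under A3, call an estimator sequence $T_n$ *regular at $\sigma$* if $\delta_n^{-1}\{T_n-\theta_n(m_n)\}$ has the same limit law along all sequences $m_n\in\mathcal H$. Under A4, fix $\beta$ and $\xi\in\mathbb R^d$, and call $T_n$ *regular at $\sigma$* if $\sqrt n(T_n-\xi^\top\beta_n)$ has the same limit law under all local alternatives. The limit need not be normal, and neither definition perturbs $\sigma$.

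**Theorem 3.3.** *Suppose that A1 and A5 hold.*

*(i) Under A3, let $T_n$ be any estimator sequence, possibly depending on $f$ and $f_X$. The set of $\sigma\in\mathcal S(x_0)$ at which $T_n$ is regular, with a limit law of variance less than $V(\sigma)$, is meagre.*

*(ii) Under A4, let $T_n$ be any estimator sequence for $\xi^\top\beta$. The set of $\sigma\in\mathcal S$ at which $T_n$ is regular, with a limit law of variance less than $\xi^\top\mathcal I(\sigma)^{-1}\xi$, is meagre.*

**Theorem 3.4.** *Under A1 and A6, both parts of Theorem 3.3 hold with $\mathcal C$ in place of $\mathcal S(x_0)$ and $\mathcal S$.*

Our estimators are regular and attain these bounds at every scale function in the respective spaces. Part (i) therefore says that $\hat m$ is adaptive: knowing $f$ would not lower the bound.

An exceptional set must be allowed, since an estimator can be tailored to any given $\sigma$. The Hölder functions form a meagre subset of $\mathcal S(x_0)$, and of $\mathcal C$ under A3, so there is no conflict with Jin, Su and Xiao (2014). For symmetric $f$, both theorems hold without A5 or A6.

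## 4 Efficiency Comparisons

Let $\ell_s(y)=y\ell(y)-1$ be the scale score. When $\ell_s\in L_2(F)$, put

$$\alpha=\frac{E\ell\ell_s}{E\ell_s^2},\qquad \ell_1=\ell-\alpha\ell_s,\qquad J_{\rm sm}=E\ell_1^2 .$$

The variance for the mean in Jin, Su and Xiao (2014) is $V(\sigma)$ with $J_{\rm sm}$ in place of $J$. Local least squares has $1$ in place of $J$.

**Proposition 4.1.** *Suppose that A1 holds, and let $p_+=P(\varepsilon>0)$.*

*(a) We have*

$$1+\frac{(f(0)-E\varepsilon^+)^2}{p_+(1-p_+)-(E\varepsilon^+)^2}\le J\le I .$$

*If $f$ is symmetric, then $J=I$.*

*(b) If $\ell_s\in L_2(F)$, then $J\le J_{\rm sm}$. Suppose also that $f$ is positive and monotone in each tail, that $\ell$ is continuous at zero, and that $|\ell(y)|\le C(1+|y|)$. Then $J<J_{\rm sm}$ whenever $\ell(0)+\alpha\ne0$.*

*(c) If $F$ is asymmetric, then $(1-t)F+tN(0,1)$ satisfies A1 and A5 for all but countably many $t\in(0,1)$.*

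**Asymmetric Laplace errors.** Let $\varepsilon=a(E_1-1)-b(E_2-1)$, where $E_1,E_2$ are independent standard exponential variables, $a>b>0$ and $a^2+b^2=1$. The case $a<b$ follows by reflection.

For $y>0$ we have $f(y)=f(0)e^{-y/a}$. Thus $M_+(z)=f(0)a^{z+1}\Gamma(z+1)$ has no zeros, and A5 holds. The score is $1/a$ to the right of $b-a$ and $-1/b$ to the left. Direct integration gives

$$I=\frac1{ab},\qquad E\ell\ell_s=\frac{b-a}{ab},\qquad E\ell_s^2=\frac{1-ab}{ab}.$$

Consequently $\ell(0)+\alpha=b^2/\{a(1-ab)\}\ne0$. Also $E\varepsilon^+=a^2f(0)\ne f(0)$. Proposition 4.1 now gives

$$1<J<J_{\rm sm}=\frac1{1-ab}.$$

**Mixtures of Student laws.** Let $F_0$ be the standardized $t_\nu$ law, $\nu>2$. Let $F_1$ be a standardized mixture of two distinct translates of $F_0$ with unequal weights. Its density has nonzero derivative at zero.

The Mellin transforms of $F_0$ have no zeros. The argument for part (c) therefore shows that $F=(1-t)F_1+tF_0$ satisfies A6 for all but countably many $t\in(0,1)$.

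For this $F$, every map $\psi\mapsto E\psi(c\varepsilon)$ is continuous on $L_2(F)$. If $J=J_{\rm sm}$, then $\ell_1\in\mathcal U$ (see Appendix B.5), so $E\ell_1(c\varepsilon)=0$ for all $c>0$. The function $\ell_1$ is bounded and tends to $-\alpha\nu$ at infinity. Letting $c\to\infty$ gives $\alpha=0$, and then letting $c\to0$ gives $f'(0)=0$, which is false. Hence $J<J_{\rm sm}$. By Theorem 3.4, even continuity of $\sigma$ does not suffice to recover the likelihood bound for these errors.

## 5 Conclusions

Under A1, the identity (2.1) allows the shape of an unknown asymmetric error law to be used without smoothness of the scale function. Under A5 or A6, the resulting variances cannot be improved outside a meagre set.

Some questions remain open. We have not determined the bound for asymmetric laws whose two Mellin transforms share a zero. The bounded scale functions are meagre in $\mathcal S$, so under A5 alone we do not determine the bound for that smaller class. Finally, the estimators were designed for asymptotic analysis, and their finite-sample performance has not been studied.

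# APPENDIX

## A Notation and Preliminary Results

The letter $C$ denotes a constant that may change from line to line. A family indexed by $\mathcal G_n$ or $\mathcal D_n$ is *polynomially small* if its maximum is $O_p(n^{-a})$ for some $a>0$. These sets have at most $\log n$ members, each with $L_g$ or $L_D$ at most $\log n$. Hence maxima over them cost only logarithmic factors in moment bounds. We also use the von Bahr–Esseen (1965) inequality: for $N$ centered IID variables, $E|\bar V|^q\le2N^{1-q}E|V_1|^q$.

For $g\in\mathcal G$, the function $k(y,y')=g(y\diamond y')$ vanishes near each point of the axes and is smooth on $\mathbb R^2$. Differentiation gives

$$|k|\le L_g,\quad|\partial_1\partial_2k|\le L_g,\quad|\partial_1k|\le L_g|y'|,\quad|\partial_1^2k|\le L_gy'^2, \tag{A.1}$$

with the corresponding bounds in the second argument.

The space $\mathcal G$ is invariant under dilation. Hence $y\mapsto E[Vg(cy\diamond S\varepsilon)]$ belongs to $\mathcal U$ whenever $c,S>0$, $V$ is bounded, and $(V,S)$ is independent of $\varepsilon$. If $\chi$ has a bounded continuous derivative and $\chi(c\,\cdot)\in\mathcal U$, integration by parts gives

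$$E\chi'(c\varepsilon)=c^{-1}E\chi(c\varepsilon)\ell(\varepsilon)=c^{-1}E\chi(c\varepsilon)\psi_*(\varepsilon). \tag{A.2}$$

By Proposition 2.1 this applies to $\chi(y)=y$, so $E\varepsilon\psi_*(\varepsilon)=1$.

For a finite signed measure $H$ on $(0,\infty)$, write

$$(H\star u)(y)=\int c^{-1}u(y/c)\,H(dc).$$

We identify integrable functions on $(0,\infty)$ with measures, and on these $\star$ is commutative and associative. Put $u_\pm(t)=u(\pm t)$ for $t>0$. For $r\in L_2(F)$ and $u=rf$, a change of variables gives

$$E\,r(\varepsilon)\psi_g(\varepsilon)=\int_0^\infty g(t)\,(u_+\star f_--u_-\star f_+)(t)\,dt. \tag{A.3}$$

Therefore $r\perp\mathcal U$ if and only if $u_+\star f_-=u_-\star f_+$.

We use the following published result.

**Theorem (Nyman, 1950; Korenblum, 1958).** *Let $a>0$ and $k_1,k_2\in L_1(\mathbb R,e^{a|x|}dx)$. Suppose that their Fourier transforms have no common zero in $|\operatorname{Im}\zeta|\le a$, and that*

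$$\limsup e^{-\pi|t|/(2a)}\log|\hat k_1(t)|=0$$

*both as $t\to+\infty$ and as $t\to-\infty$. Then $k_1$ and $k_2$ generate a dense ideal of this convolution algebra.*

Define a norm and an exponent by

$$\|u\|_*=\Big(\int u^2\Big)^{1/2}+\int(1+|y|^q)|u|,\qquad \bar q=q\qquad\text{under A5},$$

$$\|u\|_*=\Big(\int(1+|y|)^{\nu+1}u^2\Big)^{1/2},\qquad \bar q=\nu/2\qquad\text{under A6}.$$

In both cases $\int|u|\le C\|u\|_*$, and $\|rf\|_*<\infty$ for $r\in L_2(F)$. Dilations are strongly continuous in this norm, and

$$\|H\star u\|_*\le\|u\|_*\int\omega\,d|H|,\qquad\omega(c)=\max(c^{-1/2},c^{\bar q}). \tag{A.4}$$

In the rest of this appendix section, $r=\ell-\psi_*$ and $u=rf$. Thus $r\perp\mathcal U$ and $\int u=0$.

**Lemma A.1.** *Suppose that A1 and either A5 or A6 hold. For each $\tau>0$ there is a compactly supported signed measure $H$ on $(0,\infty)$, of total mass zero, such that $\|u-H\star f\|_*\le\tau$.*

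*Proof.* Let $\mathcal A=L_1((0,\infty),\omega(c)dc)$, which contains $f_+$ and $f_-$. Put $a=(\bar q+\frac12)/2$ and $\theta=(\bar q-\frac12)/2$. The map $v\mapsto v(e^x)e^{(1+\theta)x}$ identifies $(\mathcal A,\star)$ with the algebra in the theorem. It carries Mellin transforms on $-\frac12\le\operatorname{Re}z\le\bar q$ to Fourier transforms on the closed strip. The condition on zeros therefore holds.

To check the condition at infinity, note that $M_+$ is bounded, holomorphic and not identically zero on the wider strip $|\operatorname{Re}z-\theta|<a'=a+\frac14$. By the Phragmén–Lindelöf principle, a nonzero bounded holomorphic function on the right half-plane cannot decay faster than every exponential along the positive axis. Mapping the wider strip onto that half-plane gives

$$\log|M_+(\theta+it)|\ge-Ce^{\pi|t|/(2a')}$$

along sequences tending to $+\infty$ and to $-\infty$. Since $a'>a$, the condition holds. Hence the functions $v=v_1\star f_++v_2\star f_-$, with $v_1,v_2\in\mathcal A$, are dense in $\mathcal A$.

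Choose such a $v$ close to a probability density concentrated near $1$. By (A.4), $\|v\star u-u\|_*$ can be made arbitrarily small. Set $H=v_1\star u_++v_2\star u_-$. The identity $u_+\star f_-=u_-\star f_+$ gives

$$H\star f_+=v\star u_+,\qquad H\star f_-=v\star u_- ,$$

that is, $H\star f=v\star u$.

We have $\|H\|_*<\infty$ and $f_\pm\in\mathcal A$. By commutativity and (A.4), truncating $H$ to a large compact interval changes $H\star f$ arbitrarily little. The remaining total mass equals $\int(H\star f-u)$ and is therefore small. Remove it by subtracting a point mass at $1$. ∎

The next lemma shows that the part of the score outside $\mathcal U$ can be imitated by changing the law of an unobserved scale factor that is close to one.

**Lemma A.2.** *Suppose that A1 and either A5 or A6 hold, and let $\eta>0$. There are a variable $S$, independent of $\varepsilon$ and with compact support in $(0,\infty)$, and a bounded function $\lambda$ with $E\lambda(S)=0$, such that*

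$$E|S-1|^{2q}+E(S^{-1}-1)^2\le\eta,\qquad E\big\{E[r(\varepsilon)-\lambda(S)\mid S\varepsilon]\big\}^2\le\eta .$$

*Under A6, we may also require $1\le S\le1+\eta$.*

*Proof.* Assume A5 first. Fix $\delta,\tau\in(0,\frac12)$, take $H$ from Lemma A.1, and let $\kappa$ be the uniform law on $[1,1+\delta]$. Put

$$\rho=u-H\star f,\qquad\bar H=\kappa\star H,\qquad\bar\rho=\kappa\star\rho=\kappa\star u-\bar H\star f .$$

Choose $y_0,f_0>0$ with $f\ge f_0$ on $[-y_0,y_0]$. For $j\ge1$, let

$$A_j=\{2^{j-1}y_0<|y|\le2^jy_0\},\qquad\rho_j=\int_{2^{j-2}y_0<|y|\le2^jy_0}|\rho| .$$

Then $\sum_j2^{qj}\rho_j\le C\tau$, and $|\bar\rho|\le C\delta^{-1}2^{-j}\rho_j$ on $A_j$.

Let $\Lambda$ place mass $2^{-qj}\rho_j$ at $2^j$. Then $\int c^{2q}d\Lambda\le C\tau$, and $\Lambda\star f\ge f_02^{-(q+1)j}\rho_j$ on $A_j$. On $[-y_0,y_0]$ we have $\kappa\star f\ge f_0/2$, while $\int\bar\rho^2\le\tau^2$. With the convention $0/0=0$, these bounds give

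$$\int\frac{\bar\rho^2}{(\kappa+\Lambda)\star f}\le C\tau^2+C\delta^{-2}\sum_j2^{qj}\rho_j\le C\delta^{-2}\tau. \tag{A.5}$$

Choose $\tau'>0$ with $\tau'\int(1+c^{2q}+c^{-2})\,d|\bar H|\le\tau$. Let $\Lambda_N$ consist of the first $N$ atoms of $\Lambda$, and put

$$G_N=\kappa+\tau'|\bar H|+\Lambda_N .$$

For any finite positive measure $R$, the Cauchy–Schwarz inequality gives

$$\int\frac{(R\star u)^2}{R\star f}\le R(0,\infty)\,Er^2. \tag{A.6}$$

Together with $|\bar H\star f|\le|\bar H|\star f$, this shows that $\int\bar\rho^2/(G_0\star f)<\infty$. By dominated convergence and (A.5), some $G=G_N$ satisfies $\int\bar\rho^2/(G\star f)\le C\delta^{-2}\tau$.

Let $S$ have law proportional to $G$, and let $\lambda=d\bar H/dG$. Then $|\lambda|\le1/\tau'$ and $E\lambda(S)=0$. The measure $R=G-\kappa$ has mass at most $C\tau$, and

$$E[r(\varepsilon)-\lambda(S)\mid S\varepsilon=y]=\frac{G\star u-\bar H\star f}{G\star f}(y)=\frac{\bar\rho+R\star u}{G\star f}(y). \tag{A.7}$$

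By (A.6), its second moment is at most $C\delta^{-2}\tau$. Also $E|S-1|^{2q}+E(S^{-1}-1)^2\le2\delta^2+C\tau$. Choose $\delta$ small, and then $\tau$ small.

Now assume A6. The norm $\|\cdot\|_*$ is then a Hilbert norm, equivalent to that of $L_2(1/f)$. The inner product of a fixed vector with $c^{-1}f(\cdot/c)$ is holomorphic for $c$ in a sector around $(0,\infty)$. A vector orthogonal to the dilates with $c\in[1,1+\delta]$ is therefore orthogonal to all dilates.

Consequently, the measure $H$ in Lemma A.1 can be taken finitely supported in $[1,1+\delta]$, with its mass corrected as before. Use (A.7) with $\kappa$ the point mass at $1$ and $G=\kappa+\tau'|H|$. The second moment is at most $2\int\rho^2/f+C\tau\le C\tau$, which completes the proof. ∎

We next bound the power of arbitrary tests. A *path* is a pair of hypotheses, numbered $0$ and $1$, of one of the following forms. In each case $\Delta_n$ denotes the difference between their regression functions.

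- Under A3, take $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The regression functions are $0$ and $\Delta_n(x)=\delta_n\zeta((x-x_0)/h)$, and both error laws are $F$. Put $\phi=0$ and $\varsigma^2(\sigma)=Jf_X(x_0)\sigma_0^{-2}\int\zeta^2$.

- Under A4, compare $(\beta,F)$ with the local alternative $(\gamma,\phi)$. Then $\Delta_n(x)=\gamma^\top x/\sqrt n$. Put $\varsigma^2(\sigma)=J\operatorname{Var}(\gamma^\top Z)+E\{(\gamma^\top\mu)\ell+\phi\}^2$.

Write $E_{j,\sigma}$ for expectation under hypothesis $j$ with scale function $\sigma$.

**Lemma A.3.** *In each setting of Theorems 3.3 and 3.4, fix a path and a sequence of tests $\varphi_n$. For all $\sigma$ outside a meagre set,*

$$\liminf_nE_{1,\sigma}\varphi_n\le\Phi\Big(\Phi^{-1}\big(\limsup_nE_{0,\sigma}\varphi_n\big)+\varsigma(\sigma)\Big).$$

*Proof. Step 1: reduction to a ball.* The exceptional set is covered by countably many sets of the form

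$$\mathcal B=\big\{\sigma:\ E_{0,\sigma}\varphi_n\le p_0,\ E_{1,\sigma}\varphi_n\ge p_1\ \text{for all }n\ge N;\ \ \Phi(\Phi^{-1}(p_0)+\varsigma(\sigma))\le p_2\big\},$$

with rational $0<p_0<p_2<p_1<1$. For fixed $n$, the sample law is continuous in $\sigma$ in total variation, because the errors have a density. The function $\varsigma$ is also continuous. Hence $\mathcal B$ is closed.

Suppose that $\mathcal B$ contains a ball. Functions bounded away from zero and infinity are dense in each space. In $\mathcal S$ this follows by truncation, and in $\mathcal S(x_0)$ one first replaces the function by $\sigma_0$ near $x_0$. We may therefore take the center $\sigma$ of the ball to be such a function. Constants below may depend on the ball and the path, but not on $\eta$.

*Step 2: an experiment with unobserved scales.* Take $(S,\lambda)$ from Lemma A.2, and let $G$ be the law of $S$. Under A3, put $t_n=\Delta_n/\sigma$ and let $\mathcal X_n$ be the support of $\Delta_n$. Under A4, put $t_n=\gamma^\top(Z-\mu)/\sqrt n$ and $\mathcal X_n=\mathbb R^d$.

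Modify hypothesis $j$ as follows. Whenever $X_i=x\in\mathcal X_n$, multiply the regression error by an unobserved factor with law

$$G_{j,x}(dc)=\{1-j\,t_n(x)\lambda(c)\}\,G(dc),$$

drawn independently for each observation. This is a probability law for large $n$.

Consider the law of $b_1+S\varepsilon$ when $S$ has law $(1-b_2\lambda)G$ and $\varepsilon$ has law $(1+b_3\phi)F$. The joint law of $(S,b_1+S\varepsilon)$ is differentiable in quadratic mean at $b=0$, since $I<\infty$ and $S^{-1},\lambda,\phi$ are bounded. Such differentiability passes to a statistic, whose score is the conditional expectation of the full score (Le Cam and Yang, 1988). Here that score is

$$E\big[(\ell(\varepsilon)/S,\,-\lambda(S),\,\phi(\varepsilon))\mid S\varepsilon\big].$$

Given $X\in\mathcal X_n$, the standardized response under hypothesis $1$ has $b_1=\Delta_n/\sigma$ and $b_2=t_n$. We have $b_3=0$ under A3 and $b_3=n^{-1/2}$ under A4. These parameters tend to zero uniformly, and $nE|b|^2=O(1)$. The Lindeberg condition follows, so the modified experiment is locally asymptotically normal, with some limiting variance $\varsigma_\eta^2$.

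Before conditioning on $(X,S\varepsilon)$, its score is

$$\{b_1\ell-b_2r+b_3\phi\}+b_1(S^{-1}-1)\ell+b_2\{r-\lambda(S)\}.$$

The second moment of the first term, multiplied by $n$, tends to $\varsigma^2(\sigma)$. Jensen's inequality and Lemma A.2 give $\varsigma_\eta\le\varsigma(\sigma)+C\sqrt\eta$. By the Neyman–Pearson lemma, tests of asymptotic level $p$ in the modified experiment have asymptotic power at most

$$\Phi\big(\Phi^{-1}(p)+\varsigma(\sigma)+C\sqrt\eta\big). \tag{A.8}$$

*Step 3: return to scale functions of $X$.* Since $X$ has no atoms, we can partition its range into finitely many cells of probability at most $n^{-3}$. Let $\Upsilon(x)$ be constant on cells, with IID uniform values on $(0,1)$. Let $Q_{j,x}$ be the quantile function of $G_{j,x}$. Define

$$\sigma^{(j)}(x)=\sigma(x)\,Q_{j,x}(\Upsilon(x))\quad\text{on }\mathcal X_n,\qquad\sigma^{(j)}=\sigma\quad\text{elsewhere}.$$

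Two of the $X_i$ share a cell with probability at most $1/n$. After averaging over $\Upsilon$, the sample law under hypothesis $j$ and scale $\sigma^{(j)}$ is therefore within $1/n$, in total variation, of modified hypothesis $j$.

In $\mathcal S$, Lemma A.2 and Markov's inequality show that $\sigma^{(j)}$ lies in the ball with probability at least $1-C\eta$. The same holds in $\mathcal S(x_0)$. Indeed, $\mathcal X_n\subset B_{Ch}\setminus B_{h/C}$, so every average defining the distance from $\sigma$ is at most $Ch^{-d}$ times the corresponding integral over $\mathcal X_n$.

In $\mathcal C$, use $1\le\sigma^{(j)}/\sigma\le1+\eta$. By the theorems of Lusin and Tietze, each realization of this ratio agrees, outside a set of probability $n^{-2}$, with a continuous function having the same bounds. For small $\eta$, the resulting scale function lies in the ball, and the sample law changes by at most $1/n$.

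In all cases, $\varphi_n$ has asymptotic level at most $p_0+C\eta$ and asymptotic power at least $p_1-C\eta$ in the modified experiment. Apply (A.8) and let $\eta\to0$. This gives $p_1\le p_2$, a contradiction. Each set $\mathcal B$ is therefore nowhere dense. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 2.1

For arbitrary $r\in L_2(F)$ and $u=rf$, the function $v=u_+\star f_--u_-\star f_+$ satisfies $\int(1+t)|v(t)|\,dt<\infty$. Moreover,

$$\int_0^\infty t^zv(t)\,dt=E\,r(\varepsilon)\pi_z(\varepsilon),\qquad0\le z\le1 .$$

By uniqueness of Mellin transforms, $v=0$ if and only if $r$ is orthogonal to every $\pi_z$. By (A.3), $v=0$ if and only if $r\perp\mathcal U$. The two closed subspaces thus have the same orthogonal complement. ∎

### B.2 Proof of Theorem 3.1

All bounds are uniform in $m\in\mathcal H$. Define

$$\bar\psi_g(y)=E_{h_1}g(y\diamond e),\qquad\Gamma_g(x)=E\bar\psi_g'(\sigma(x)\varepsilon),\qquad\bar\Gamma_g=E_h\Gamma_g(X),$$

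$$\chi_g=\bar\psi_g(e)+(1-\bar\Gamma_g)e,\qquad\chi^*=\sigma_0\psi_*(\varepsilon)/J .$$

By (2.1), $E(\chi_g\mid X)=0$ exactly.

*Step 1: accuracy of $\hat\psi_g$.* The number $N_2=n_1h_2^d$ grows polynomially. By Bernstein's inequality, with probability tending to one every cube contains of order $N_2$ pilot observations and has a uniformly well-conditioned rescaled Gram matrix. Likewise, the second subsample has of order $n_1h_1^d$ observations in $B_{h_1}$. Expectations in this step are restricted to these events, which depend only on the covariates.

Write $m-\check m=v=v_0+v_1$, where $v_0$ is the conditional mean of $v$ given the pilot covariates. Then $|v_0|\le Ch_2^s\le C\delta_n/\log^3n$. The term $v_1$ is conditionally centered and independent across cubes $Q$, and

$$E\sup_Qv_1^2\le CN_2^{-1}E(\sigma^2\mid X\in Q).$$

Since $E_{h_1}\sigma^2=O(1)$, it follows that $E(E_{h_1}v^2)\le\delta_n^2(\log n)^C$. For any nonrandom $b$ with $|b|\le1$, it also follows that

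$$E\,|E_{h_1}bv|\le C\delta_n/\log^3n+C(n_1h_1^d)^{-1/2}\le C\delta_n/\log^3n .$$

Expand $g(y\diamond(e+v(X)))$ in $v$, using (A.1). The linear term has a coefficient bounded by $L_g|y|$, and the remainder is at most $L_gy^2v^2$. The sampling error from the second subsample is of order $L_g(n_1h_1^d)^{-1/2}$. Summing over $\mathcal G_n$ gives

$$E\max_g|\hat\psi_g(y)-\bar\psi_g(y)|\le C(1+y^2)\,\delta_n/\log n. \tag{B.1}$$

The bounds on $\partial_1k$, $\partial_1\partial_2k$ and $\partial_1^2k$ similarly give, for some $a>0$,

$$\sup_yE\max_g|\hat\psi_g'(y)-\bar\psi_g'(y)|\le Cn^{-a},\qquad\max_g\big(\|\hat\psi_g'\|_\infty+\|\hat\psi_g''\|_\infty\big)=O_p(\log n). \tag{B.2}$$

*Step 2: selection.* In the third subsample, $\max_i|\bar e_i-e_i|$ is polynomially small. By (B.1), (B.2) and the bound $|\hat\psi_g|,|\bar\psi_g|\le\log n$, so are $\hat\Gamma_g-\bar\Gamma_g$ and the mean square of $\hat\psi_g(\bar e_i)-\bar\psi_g(e_i)$. Since $E_h|\chi_g|^{2q}\le CL_g^{2q}$, the von Bahr–Esseen inequality shows that the selection criterion equals $E_h\chi_g^2+o_p(1)$, uniformly in $g$.

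By (A.2),

$$1+\Gamma_g(X)-\bar\Gamma_g=\sigma(X)^{-1}E(\chi_g\psi_*\mid X). \tag{B.3}$$

Thus $E_h(\chi_g\psi_*/\sigma)=1$. With $\chi_n^*=\psi_*(\varepsilon)/\{J\sigma(X)E_h\sigma^{-2}\}$, this yields

$$E_h\chi_g^2=E_h\chi_n^{*2}+E_h(\chi_g-\chi_n^*)^2 .$$

Moreover, $E_h(\chi_n^*-\chi^*)^2\to0$, because $\sigma\in\mathcal S(x_0)$.

For fixed $g$, bounded convergence shows that $\bar\psi_g(e)$ converges in $E_h$-mean square to $\psi_{g(\sigma_0^2\cdot)}(\varepsilon)$. By the definition of $\mathcal U$, some $g_k$ makes this limit arbitrarily close to $\chi^*$. By (A.2), the limit of $\bar\Gamma_{g_k}$ is then arbitrarily close to one. Each $g_k$ eventually belongs to $\mathcal G_n$. Hence

$$E_h(\chi_{\hat g}-\chi^*)^2=o_p(1),\qquad E_h|\Gamma_{\hat g}(X)-\bar\Gamma_{\hat g}|=o_p(1), \tag{B.4}$$

where the second statement follows from the first, (B.3) and the Cauchy–Schwarz inequality.

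*Step 3: expansion.* We use standard properties of the local polynomial weights. With probability tending to one, $|W_i|\le C\delta_n^21\{X_i\in B_h\}$. Also,

$$\delta_n^{-2}\sum_iW_i^2\xrightarrow{p}\frac{\int K^{*2}}{f_X(x_0)},\qquad\sum_iW_im(X_i)=\theta_n(m)+o_p(\delta_n).$$

Since $E_h\sigma^2=O(1)$, the function $R=m-\tilde P$ is, on $B_h$, the sum of a nonrandom function bounded by $C\delta_n$ and a polynomial in $(x-x_0)/h$ with $O_p(\delta_n)$ coefficients.

Drop the subscript $\hat g$. The normal equations give $\sum_iW_i\{e_i+R(X_i)\}=0$. Subtract $\bar\Gamma$ times this sum from (2.3), and expand using (B.1) and (B.2):

$$\hat m(x_0)=\sum_iW_i\{m(X_i)+\chi_i\}+\sum_iW_i\{\bar\psi'(e_i)-\bar\Gamma\}R(X_i)+o_p(\delta_n).$$

Split the last braces into $\bar\psi'(e_i)-\Gamma(X_i)$ and $\Gamma(X_i)-\bar\Gamma$. The first part is conditionally centered and bounded by $C\log n$. Treating the nonrandom part and each monomial of $R$ separately, it contributes $O_p(\delta_n^2\log n)$. The second part contributes $o_p(\delta_n)$ by (B.4).

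The same display (B.4) and Chebyshev's inequality, conditional on the auxiliary subsamples, allow $\chi_i$ to be replaced by $\chi_i^*$. This proves the expansion. The limit law follows from the Lindeberg theorem. ∎

### B.3 Proof of Theorem 3.2

Let $(X',e')$ be an independent copy of $(X,e)$. Define

$$u_D(x,y)=Ek_D(x,y;X',e')+a(x)y,\qquad\Gamma_D=E[\partial_yu_D(X,e)X^\top],$$

$$\chi_0=\Sigma^{-1}Xe,\qquad\chi_D=u_D(X,e)+(I_d-\Gamma_D)\chi_0,\qquad\chi^*=\mathcal I(\sigma)^{-1}\Psi .$$

The matrix $\mathcal I(\sigma)$ is invertible because $J\ge1$ and $EZZ^\top$ is nonsingular.

*Step 1: expansion.* The kernel $k_D$ is symmetric in its two observations, is centered by (2.1), and satisfies (A.1) with $CL_D$ in place of $L_g$. Hoeffding's decomposition gives

$$U_D(\beta)=N^{-1}\sum_iu_D(X_i,e_i)+O_p(L_D/N),\qquad\frac{\partial U_D(\beta)}{\partial b^\top}=-\Gamma_D+O_p(L_D/\sqrt N).$$

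Near $\beta$, the second derivatives are bounded by $CL_D(1+N^{-1}\sum_ie_i^2)$. Since $\tilde\beta-\beta=N^{-1}\sum_i\chi_{0,i}+O_p(1/N)$, we obtain

$$\tilde\beta+U_D(\tilde\beta)-\beta=N^{-1}\sum_i\chi_{D,i}+O_p(L_D/N), \tag{B.5}$$

with constants independent of $D$.

*Step 2: the smallest variance.* By (A.2), $\Gamma_D=E[u_D\psi_*Z^\top]$. Exchanging $X$ and $X'$ shows that $E[k_D\mid\varepsilon,\varepsilon']=0$. Thus $E(u_D\mid\varepsilon)$ is a multiple of $\varepsilon$, and is orthogonal to $\psi_*-\varepsilon$. Since $\Psi=Z\psi_*-\mu(\psi_*-\varepsilon)$, it follows that $\Gamma_D=E[u_D\Psi^\top]$.

The same calculation gives $E[\chi_0\Psi^\top]=I_d$. Hence $E[\chi_D\Psi^\top]=I_d$, and

$$E|\chi_D|^2=E|\chi^*|^2+E|\chi_D-\chi^*|^2. \tag{B.6}$$

Choose $g$, $w$ and $a$ so that $\psi_g$, $w$ and $a\sigma$ are close in mean square to $\psi_*$, $\mathcal I^{-1}Z$ and $\mathcal I^{-1}\mu$, respectively. This is possible because the step functions are dense in $L_2$ of every finite Borel measure. Then let $\tau\to\sigma$ in probability. By bounded convergence,

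$$u_D\to(w-Ew)\psi_g(\varepsilon)+a\sigma\varepsilon\quad\text{in }L_2 .$$

Thus $u_D$ can be made arbitrarily close to $\chi^*$, and $\Gamma_D=E[u_D\Psi^\top]$ arbitrarily close to $I_d$. Therefore $\inf_DE|\chi_D-\chi^*|^2=0$.

*Step 3: selection.* In the first subsample, replacing residuals by errors changes the first two terms of $\hat\chi_{D,i}$ by at most

$$CL_D|\tilde\beta-\beta|\Big(1+|e_i|+N^{-1}\sum_j|e_j|\Big)$$

when $|\tilde\beta-\beta|\le1$. The leave-one-out average differs from its conditional mean by at most $CL_D/\sqrt N$ in root mean square. The errors in estimating $\Gamma_D$ and $\Sigma$ are polynomially small, by Step 1 and the boundedness of $X$. Hence $N^{-1}\sum_i|\hat\chi_{D,i}-\chi_{D,i}|^2$ is polynomially small.

Since $E|\chi_D|^{2q}\le CL_D^{2q}$, the von Bahr–Esseen inequality gives

$$\max_{D\in\mathcal D_n}\Big|N^{-1}\sum_i|\hat\chi_{D,i}|^2-E|\chi_D|^2\Big|=o_p(1).$$

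By (B.6), $\chi_{\hat D}\to\chi^*$ in $L_2$, in probability. Conditional on the first subsample, (B.5) and Chebyshev's inequality give the stated expansion.

A local alternative has score $\gamma^\top Z\ell+\phi$, whose covariance with $\chi^*$ is $\gamma$. Le Cam's third lemma gives the last assertion. ∎

### B.4 Proof of Theorems 3.3 and 3.4

Let $\vartheta$ be the normalized difference between the targets under the two hypotheses of a path. Thus $\vartheta=\int K^*\zeta$ under A3, and $\vartheta=\xi^\top\gamma$ under A4, where we may assume $\xi\ne0$. Choose a countable family of paths with $\vartheta>0$, closed under multiplication by rationals in $(0,1)$, as follows.

- Under A3, take a sequence of functions $\zeta$ converging to $K^*$ in $L_2$. Multiply each by a positive constant small enough that $\Delta_n\in\mathcal H$ for large $n$. This is possible because $\delta_n\asymp h^s$. The supremum of $\vartheta^2/\varsigma^2(\sigma)$ over the family is $V(\sigma)$.

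- Under A4, take rational $\gamma$, and take $\phi$ from a countable set of bounded functions dense in $\{1,y\}^\perp\subset L_2(F)$. The infimum over $\phi$ of $E\{(\gamma^\top\mu)\ell+\phi\}^2$ is $(\gamma^\top\mu)^2$. The supremum of $\vartheta^2/\varsigma^2(\sigma)$ is therefore $\xi^\top\mathcal I(\sigma)^{-1}\xi$.

For each path and each rational $x$, consider the test that rejects when the normalized difference between $T_n$ and the null target exceeds $x$. Remove the union of the meagre sets given by Lemma A.3.

Suppose that $T_n$ is regular at a remaining $\sigma$. Let $T$ have the limit law, and put $\bar G(x)=P(T>x)$. By the portmanteau theorem, for rational $x$ and rational $t\in(0,1)$,

$$\bar G(x-t\vartheta)\le\Phi\big(\Phi^{-1}(\bar G(x-))+t\varsigma\big).$$

Approximating from the right and subdividing intervals, we obtain, for all $x'<x''$,

$$\bar G(x')\le\Phi\big(\Phi^{-1}(\bar G(x''))+(x''-x')\varsigma/\vartheta\big).$$

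It follows that $\bar G$ takes neither of the values $0$ and $1$, and that $\Phi^{-1}\circ\bar G$ is Lipschitz with constant $\varsigma/\vartheta$. Since $\Phi^{-1}(\bar G(T))$ is standard normal,

$$1\le(\varsigma/\vartheta)^2\operatorname{Var}(T).$$

Taking the supremum over paths proves both theorems.

If $f$ is symmetric, then $r=0$ by Proposition 4.1(a). Lemma A.2 then holds with $S=1$ and $\lambda=0$, so neither A5 nor A6 is needed. ∎

### B.5 Proof of Proposition 4.1

(a) The bound $J\le I$ follows from (2.2). By Proposition 2.1, $\mathcal U$ contains the orthogonal functions $y$ and $1\{y>0\}-p_+-yE\varepsilon^+$. Their inner products with $\ell$ are $1$ and $f(0)-E\varepsilon^+$, and Bessel's inequality gives the lower bound.

If $f$ is symmetric, $\pi_z$ is proportional to $\operatorname{sign}(y)|y|^z$. By uniqueness of Mellin transforms, the closed span of these functions consists of all odd functions in $L_2(F)$. It therefore contains $\ell$.

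(b) Integration by parts gives

$$E\psi_g\ell_s=E\varepsilon\psi_g'(\varepsilon)=\frac{d}{dc}E\psi_g(c\varepsilon)\Big|_{c=1}=0 .$$

Thus $\psi_*$ is also the projection of $\ell_1$ on $\mathcal U$. Hence $J\le J_{\rm sm}$, with equality only if $\ell_1\in\mathcal U$.

Under the additional conditions, $f(y/c)/f(y)$ is bounded for each $c<1$. The functional $\psi\mapsto E\psi(c\varepsilon)$ is then continuous on $L_2(F)$ and vanishes on $\mathcal U$. If $\ell_1\in\mathcal U$, dominated convergence gives

$$0=\lim_{c\to0}E\ell_1(c\varepsilon)=\ell(0)+\alpha .$$

(c) The mixture is positive at zero, and it satisfies A1 because Fisher information is convex. The two Mellin transforms of the normal law are equal and have no zeros. A common zero $z$ for the mixture must therefore satisfy $M_+(z)=M_-(z)$.

Since $F$ is asymmetric, $M_+-M_-$ is a nonzero holomorphic function, so there are only countably many such $z$. Each of them is a common zero for at most one value of $t$. ∎
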